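# Interruptible Learning of an Unknown Weighted Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner must visit every vertex of an unknown finite connected undirected graph with positive edge lengths. At each vertex it sees the incident edges, their lengths, and the names of the neighbors. For every $0<\varepsilon\le1$ we give a deterministic algorithm that walks $O(1/\varepsilon)$ times the length of an optimal traveling salesman tour and, at every vertex it reaches, knows a path home within a factor $1+\varepsilon$ of the shortest. The factor $1/\varepsilon$ is optimal. We also show that piecemeal search, in which each trip from home has length at most $2+\alpha$ times the radius, has a constant competitive ratio for every fixed $\alpha>0$.

## 1 Introduction

A robot that maps a road network has two concerns. It should not travel much farther than it would with a map in hand. It should also always know a short way back to its base, since it may need fuel or be recalled. Depth-first strategies serve the first concern and breadth-first strategies serve the second. We ask whether one strategy can serve both.

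Betke, Rivest, and Singh [1] raised this conflict when they introduced *piecemeal search*, in which the learner returns to its start after every trip of bounded length. They called a search *optimally interruptible* if it always knows a shortest path home. They gave linear-time searches of this kind for grids with rectangular obstacles, and observed that general graphs require quadratic time. Piecemeal search of general graphs was studied by Awerbuch, Betke, Rivest, and Singh [2] and by Awerbuch and Kobourov [3]. Duncan, Kobourov, and Kumar [4] then achieved linear cost for constant fuel slack, even for a learner on a tether. Related work treats trees without slack [5] and the search for a hidden target [6].

In that work the learner walks along every edge, and "linear" refers to the total length of all edges. A learner that can read signposts needs only to visit every vertex. Its proper benchmark is the optimal tour, which can be smaller by an unbounded factor. This is the model of Kalyanasundaram and Pruhs [7], and it is difficult even with no constraint on the learner. The best competitive ratio on $n$-vertex graphs was $O(\log n)$ [8] until it was recently lowered to $O(\log n/\log\log n)$ [9, 10], and then to a constant by Baligács, Coester, and Zbysiński [11]. Their theorem gives no guarantee about the way home.

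We obtain both guarantees together in this model. Let OPT be the length of an optimal tour and $r$ the largest distance from the start.

- For $0<\varepsilon\le 1$, the learner can explore at cost $O(\mathrm{OPT}/\varepsilon)$ while always knowing a $(1+\varepsilon)$-approximate shortest path home. It can do so on a tether of length $(1+\varepsilon)r$ (Theorem 3). No algorithm with this guarantee on the path home has a better dependence on $\varepsilon$ (Theorem 1).
- With trips of length at most $(2+\alpha)r$, where $\alpha>0$, the learner can explore at cost $O((1+1/\alpha)\mathrm{OPT})$. It is then within a factor $O(\log(2+1/\alpha))$ of the best off-line piecemeal schedule, both in distance and in the number of trips (Theorem 4).
- A similar bound holds when the learner discovers refueling stations as it goes, provided every vertex can be reached through stations in hops somewhat shorter than half a tank (Theorem 5).

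To our knowledge, no constant competitive ratio was known for general weighted graphs under any of these constraints. The first result gives a walker without a map the same order of tradeoff between total length and distance to the root that shallow-light trees achieve off-line [12]. It also implies the theorem of [11], which we do not use.

Everything rests on one procedure. It visits all vertices of a ball without leaving a slightly larger ball, at a cost proportional to a spanning tree of the vertices it visits. The analysis shows that the procedure makes a move of a given length only near a place where the graph, viewed at that scale, does not resemble a line, or where the learner has landed far from all earlier vertices. Such places turn out to be rare.

Section 2 defines the model. Section 3 examines the obvious approaches and proves the lower bound. Section 4 shows that a finite metric space resembles a line at most places and scales. Section 5 presents the clearing algorithm and analyzes it. Section 6 derives the interruptible and piecemeal algorithms, and Section 7 lists open problems.

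## 2 The formal model

The environment is a finite connected undirected graph $G=(V,E)$ with positive edge lengths and a start vertex $s$. We write $d$ for shortest-path distance, and $r=\max_v d(s,v)$ for the *radius*. Vertices have distinct names. On visiting a vertex, the learner sees the length of each incident edge and the name of its other end. It has no other information about $G$.

The learner must visit every vertex and return to $s$, at which point it has a complete map. Its *cost* is the distance it walks. Let $\mathrm{OPT}(L)$ be the length of a shortest closed walk in $G$ that visits all vertices within distance $L$ of $s$, and let $\mathrm{OPT}=\mathrm{OPT}(r)$.

We consider three constraints.

- A search is *$\varepsilon$-interruptible* if, whenever the learner is at a vertex $v$, some path of visited vertices from $v$ to $s$ has length at most $(1+\varepsilon)d(s,v)$. The case $\varepsilon=0$ corresponds to optimal interruptibility in [1].
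- A search is *piecemeal with budget $B$* if it consists of *phases*, each a closed walk from $s$ of length at most $B$. The learner is told $B$. We write $B=(2+\alpha)r$ and assume $\alpha>0$.
- A *tethered* learner pays out rope as it walks, and recovers rope only by retracing its steps in reverse order.

All constants hidden in $O(\cdot)$ are absolute. They are large, and we make no attempt to reduce them.

## 3 Interruptible search on weighted graphs

### 3.1 Initial approaches

Visiting the vertices in order of distance from $s$ is $0$-interruptible. On a path with $s$ in the middle, however, it crosses back and forth at quadratic cost. Depth-first search and the nearest-neighbor rule avoid these crossings, but on a cycle they can come almost all the way around while knowing only the long way back.

One might instead take an unconstrained algorithm and hide from it the edges that appear too far from $s$. Those edges must be restored when a shortcut is found, and a competitive guarantee says nothing about edges that appear late at old vertices. We therefore design a search that is local at every scale.

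### 3.2 A lower bound

Some crossing back and forth cannot be avoided. The next theorem is a quantitative form of the quadratic bound noted in [1].

**Theorem 1** *Let $0<\varepsilon\le1$. An algorithm that is $\varepsilon$-interruptible on all graphs has cost $\Omega(\mathrm{OPT}/\varepsilon)$ on a path with unit edges. This also holds for randomized algorithms that are $\varepsilon$-interruptible with probability one.*

**Proof:** Take the path on $-n,\dots,n$ with $s=0$, where $n\ge6/\varepsilon$ is even. Then $\mathrm{OPT}=4n$. At any time the visited vertices form an interval $[-a,b]$.

When $b$ is first reached, everything seen so far is consistent with the cycle in which $b+1$ is adjacent to $-a-1$. In that cycle $d(s,b)\le a+3$, while the only visited path home has length $b$. Hence $b\le(1+\varepsilon)(a+3)$ at all times, and symmetrically with $a$ and $b$ exchanged. For a randomized algorithm this holds with probability one, since only finitely many cycles are involved.

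It follows that $|a-b|\le\varepsilon n+6\le2\varepsilon n$. A run of consecutive first visits on one side therefore has at most $4\varepsilon n$ vertices. When $\min(a,b)$ first equals $n/2$, one side still needs at least $1/(8\varepsilon)$ runs. Between two of these runs the learner walks at least $2n$. Its cost is thus at least $(1/(8\varepsilon)-1)2n$, and it is also at least OPT. □

## 4 Flat balls in finite metric spaces

In this section $(X,d)$ is any finite metric space, and $\mathrm{Ball}(y,R)$ is the set of its points within distance $R$ of $y$. We call $y$ *$(R,\tau)$-flat* if there is a map $\varphi:\mathrm{Ball}(y,R)\to\mathbb R$ with $\varphi(y)=0$ such that

- **(F1)** $\big|\,|\varphi(u)-\varphi(v)|-d(u,v)\big|\le\tau$ for all $u,v$ in the ball, and
- **(F2)** every number in $[-R/2,R/2]$ is within $\tau$ of a value of $\varphi$.

We show that the non-flat places, summed over all scales, weigh no more than a constant times a minimum spanning tree (MST). This principle goes back to Jones's traveling salesman theorem [13]. David and Schul [14] proved a version for curves in doubling metric spaces, with essentially this notion of flatness. We need finite sets and no doubling assumption, so we give a direct proof. Charging each scale to the shortening of a tree is also the idea of the exchange argument in [11], and similar accounting is used for light spanners [15].

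A set $Z\subseteq X$ is *$t$-dense* if every point of $X$ is within $t$ of $Z$. Let $\Psi(t)$ be the least MST weight of a $t$-dense set. The function $\Psi$ is nonincreasing and lies between $0$ and the MST weight of $X$. Let $\kappa(t)$ be the number of edges longer than $t$ in an MST of $X$.

### 4.1 One scale

**Lemma 1** *Let $R\ge100\delta>0$. Suppose the points of $Y\subseteq X$ are more than $10\delta$ apart and none is $(R,5\delta)$-flat. Then*
$$|Y|=O(R/\delta)\cdot\big(1+\kappa(\delta)+\Delta/\delta\big),\qquad\text{where }\Delta=\Psi(\delta)-\Psi(20R).$$

**Proof:** Write $\kappa=\kappa(\delta)$ and $Q=1+\kappa+\Delta/\delta$. Let $Z$ be a $\delta$-dense set whose MST $T$ has weight $w(T)=\Psi(\delta)$. We repeatedly use the following fact.

> (∗) Every tree on a $20R$-dense set weighs at least $w(T)-\Delta$.

Call an edge of $T$ *long* if it is longer than $3\delta$, and *short* otherwise. There are at most $\kappa$ long edges. Indeed, the number of MST edges longer than $t$ is one less than the number of components formed by joining all pairs at distance at most $t$. The map $z:X\to Z$ that takes each point to a nearest point of $Z$ is onto, and it takes pairs within $\delta$ to pairs within $3\delta$.

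*The trunk.* Let $T'$ be a minimal subtree of $T$ such that every vertex of $T$ is within $T$-distance $R$ of $T'$. The rest of $T$ consists of subtrees, one rooted at each vertex of $T'$, which we call *hairs*. By (∗) the hairs weigh at most $\Delta$ in total.

By minimality, a leaf of $T'$ whose edge is short carries a hair of weight more than $R-3\delta$. So $T'$ has at most $2\kappa+2\Delta/R$ leaves. Cut $T'$ at every vertex whose degree in $T'$ is not two, and at the ends of its long edges. This divides $T'$ into $O(Q)$ paths, which we call *chains*. Each chain is a single long edge or has only short edges. (If $T'$ is one vertex, it is one chain.)

*Selecting points.* For $u\in X$, let $t(u)$ be the root of the hair containing $z(u)$. Discard each $y\in Y$ for which the path in $T$ from $z(y)$ to $t(y)$ is longer than $\delta$. The points $z(y)$ are more than $8\delta$ apart, so the initial portions of length $\delta$ of these paths are disjoint. Thus at most $\Delta/\delta$ points are discarded. For the others, $d(y,t(y))\le2\delta$, and the points $t(y)$ are more than $6\delta$ apart.

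Next discard $y$ if $t(y)$ lies within $T$-distance $11R$ of an end of a chain containing it. This removes $O(R/\delta)$ points per chain.

For each remaining $y$, let $J(y)$ be the shortest subpath of its chain that extends at least $10R$ in both directions from $t(y)$. Each of its two *halves* has length at most $10R+3\delta$, and all its vertices are interior to the chain. Each $J(y)$ meets $O(R/\delta)$ others. We can therefore keep an $\Omega(\delta/R)$ fraction $Y^*$ of the remaining points so that the paths $J(y)$ are vertex-disjoint. It suffices to show $|Y^*|=O(Q)$. We count three types of points of $Y^*$.

*Type 1: the hairs rooted on $J(y)$ weigh more than $\delta$ in total.* There are at most $\Delta/\delta$ such points.

*Type 2: the length of $J(y)$ exceeds the distance between its ends by more than $\delta$.* In $T'$, replace each such path by a single edge. The remaining vertices are $20R$-dense, so by (∗) there are at most $\Delta/\delta$ such points.

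*Type 3: some vertex $q(y)$ of $T'$ outside $J(y)$ has $d(t(y),q(y))\le3R$.* Among these points draw an arc from $y$ to $y'$ when $q(y)\in J(y')$. Out-degrees are at most one, so this graph is 3-colorable. Let $I$ be an independent set containing at least a third of the points.

Starting from $T'$, treat each $y\in I$ in turn. Add the edge from $t(y)$ to $q(y)$. The resulting cycle contains a half of $J(y)$; delete the edges and interior vertices of that half. We again have a tree, lighter by at least $7R$. By independence, this operation neither alters nor attaches an edge to any other $J(y')$, and it deletes no $q(y')$, for $y'\in I$. Every deleted vertex is within $11R$ of a surviving $t(y)$, so the final vertex set is $20R$-dense. By (∗) there are at most $3\Delta/(7R)$ points of this type.

*There are no other points.* Suppose $y\in Y^*$ has none of the three types. For $u\in\mathrm{Ball}(y,R)$ we have $d(t(y),t(u))\le2\delta+R+\delta+R\le3R$. Hence $t(u)\in J(y)$, and so $d(u,t(u))\le2\delta$. Let $\varphi(u)$ be the signed position of $t(u)$ along $J(y)$, measured from $t(y)$.

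Since $y$ is not of Type 2, distances along $J(y)$ exceed true distances by at most $\delta$. This gives (F1) with $\tau=5\delta$. Every number in $[-R/2,R/2]$ is within $3\delta$ of the position of a vertex $u$ of $J(y)$. That vertex lies in $\mathrm{Ball}(y,R)$ and has $t(u)=u$, which gives (F2). So $y$ is flat, a contradiction. □

### 4.2 All scales

**Lemma 2** *For every $A\ge10$ there is a constant $C_A$ with the following property. Let $X$ have MST weight $M$, let $\rho>0$, and put $\rho_j=\rho/100^j$. For each $j\ge0$, let $Y_j$ be a set of points more than $\rho_j$ apart, none of them $(A\rho_j,\rho_j/A)$-flat. Then*
$$\sum_{j\ge0}\rho_j|Y_j|\le C_A(M+\rho).$$

**Proof:** Put $\delta_j=\rho_j/(5A)$ for every integer $j$. Choose an integer $h$ with $100^h\ge100A^2$, so that $20A\rho_j\le\delta_{j-h}$. Lemma 1 gives
$$\rho_j|Y_j|=O(A^3)\big(\delta_j+\delta_j\kappa(\delta_j)+\Psi(\delta_j)-\Psi(\delta_{j-h})\big).$$
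The first terms sum to at most $\rho$. An MST edge of length $\ell$ contributes $\sum_{\delta_j<\ell}\delta_j\le2\ell$ to the second terms, so they sum to at most $2M$. The differences telescope to at most $hM$. □

## 5 The clearing algorithm

### 5.1 Description of the algorithm

Fix $\rho>0$ and let $\rho_i=\rho/100^i$. The learner keeps in memory a set of *marked* vertices, all of which it has visited. Let $U$ be the set of all other vertices of $G$, with $d(x,U)=\infty$ when $U$ is empty. A *marked path* is a path of marked vertices.

The procedure CLEAR$(x,i)$ is called when the learner stands at $x$ and has just marked it. We call $x$ the *center* of the call and $i$ its *depth*. The call covers the ball of radius $\rho_i$ around $x$ by balls a hundred times smaller. It continues from where it stands if there is work close by and it has not run ahead of the unmarked vertex nearest to $x$. Otherwise it resumes at that vertex.

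```
CLEAR(x, i)
 1  if d(x,U) > ρ_i then return
 2  c ← x;  CLEAR(x, i+1)
 3  while d(x,U) ≤ ρ_i
 4     z ← current position (the most recently marked vertex)
 5     if d(x,c) ≤ d(x,U) and d(z,U) ≤ ρ_{i+1}/4
 6        then y ← an unmarked vertex nearest to z        (a step)
 7             walk a shortest path from z to y
 8        else y ← an unmarked vertex nearest to x        (a jump)
 9             walk a shortest marked path from z to x,
                 then a shortest path from x to y
10     mark y;  c ← y;  CLEAR(y, i+1)
```

Steps and jumps are called *moves*, and $y$ is the *target* of the move.

A *session of radius $\rho$* begins with no vertex marked. One or more times, the learner is brought to an unmarked vertex, called a *seed*, marks it, and runs CLEAR(seed, 0). Seeds may be chosen in any way, and marks persist throughout the session.

For the analysis, a call that returns in line 1 is regarded as containing empty calls with the same center at all greater depths. A vertex *belongs* to a call if it is the center or is marked during the call. For each $i\ge0$, the calls of depth $i$ then partition the marked vertices into blocks that are consecutive in time. Each block begins with its center.

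### 5.2 Correctness of the algorithm

The procedure is stated with true distances, but the learner can execute it. If $x$ is marked, every vertex closer to $x$ than $d(x,U)$ is marked. So the learner has seen every edge of every path from $x$ of length at most $d(x,U)$. It can therefore compute $d(x,U)$, find a shortest path to a nearest unmarked vertex, and decide whether $d(x,c)\le d(x,U)$. The same applies to $z$. In particular, the target is the only unmarked vertex on any move.

The procedure terminates. Each iteration marks a vertex, and line 1 returns once $\rho_i$ is below the least edge length.

**Lemma 3** *In any session:*

*(a) When* CLEAR$(x,i)$ *returns, every vertex within $\rho_i$ of $x$ is marked.*

*(b) Each vertex belonging to* CLEAR$(x,i)$ *is joined to $x$, from the moment it is marked, by a marked path of length at most $1.1\rho_i$.*

*(c) The centers of depth $i$ are more than $\rho_i$ apart.*

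**Proof:** Part (a) is the condition for returning. Part (c) follows, since a center is still unmarked when each earlier call of the same depth returns.

We prove (b) by induction, starting from the depths at which all calls are empty. The target of a jump has a marked path to $x$ of length at most $\rho_i$. At a step we have $d(x,c)\le d(x,U)\le\rho_i$, so a shortest path from $x$ to $c$ is marked. It extends to $z$ by induction, and then to $y$, with total length at most $\rho_i+1.35\rho_{i+1}$. The subcall at the target adds at most $1.1\rho_{i+1}$, and $2.45\rho_{i+1}<0.1\rho_i$. □

### 5.3 Efficiency of the algorithm

For a nonempty set $S\subseteq V$, let $M_\rho(S)$ be $\rho$ plus the MST weight of $S$ in the truncated metric $\min(d,\rho)$.

**Theorem 2** *Suppose a session of radius $\rho$ has $m$ seeds, marks the set $S$, and makes moves of total length $W$. Then $W+m\rho=O(M_\rho(S))$.*

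We first sort the moves by scale. A jump made in the loop of a call of depth $i$ has *rank* $i+1$. A step of length $\ell$ has the rank $j$ for which $\rho_{j+1}/4<\ell\le\rho_j/4$; if it is made at depth $i$, then $j\ge i+1$. A move of rank $j$ with target $y$ has three properties.

- **(R1)** The target is a center of depth $j$. So the targets of rank $j$ are more than $\rho_j$ apart.
- **(R2)** The move has length at most $2.1\rho_{j-1}=210\rho_j$.
- **(R3)** At the time of the move, $y$ is an unmarked vertex nearest to some marked vertex $p$, and $d(p,y)\le100\rho_j$.

Fix $A=10^{10}$. For the rest of this section, balls and flatness refer to the metric space $(S,d)$. A vertex is *$j$-flat* if it is $(A\rho_j,\rho_j/A)$-flat.

The *gap* $g(v)$ of a target $v$ is its distance to the nearest vertex marked before it. For a seed $v$ we set $g(v)=\rho$. A vertex is a *$j$-island* if $g(v)>\rho_{j+2}/10$. Every vertex that is not a $j$-island lies within $\rho_{j+2}/10$ of a vertex marked earlier.

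Lemma 4 shows that moves into flat places leave very small gaps. Lemmas 5 and 6 show that such moves occur only near much larger gaps.

**Lemma 4** *If the target $y$ of a move of rank $j$ is $j$-flat, then $g(y)\le6\rho_j/A$.*

**Proof:** Let $\tau=\rho_j/A$, let $\varphi$ be the map at $y$, and take $p$ as in (R3). If $d(p,y)\le6\tau$ we are done. Otherwise, changing the sign of $\varphi$ if necessary, $\varphi(p)>5\tau$. By (F2) some $u$ has $3\tau\le\varphi(u)\le5\tau$. By (F1),
$$d(p,u)\le\varphi(p)-2\tau\le d(p,y)-\tau.$$
So $u$ was marked before $y$, and $d(u,y)\le6\tau$. □

In the next two lemmas we write $\sigma=\rho_{j+2}$ and $\tau=\rho_j/A$. Note that $\tau\le\sigma/10$.

**Lemma 5** *Let $y$ be $j$-flat with map $\varphi$, and suppose $\mathrm{Ball}(y,1000\rho_j)$ contains no $j$-island. Then at no time are there $u,v,u'\in\mathrm{Ball}(y,500\rho_j)$ such that $v$ is marked, $u$ and $u'$ are unmarked, and*
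$$\varphi(u)+3\sigma\le\varphi(v)\le\varphi(u')-3\sigma.$$

**Proof:** Suppose there are, and let $I$ be the open interval $(\varphi(u),\varphi(u'))$. Let $c_0$ be the center of the call of depth $j+2$ to which $v$ belongs. By Lemma 3(b), $|\varphi(c_0)-\varphi(v)|\le1.2\sigma$.

Suppose $c_k$ is a center of depth $j+2$ with $\varphi(c_k)\in I$. By (F1) it lies in $\mathrm{Ball}(y,501\rho_j)$, so it is not a $j$-island. Some vertex marked before $c_k$ is therefore within $\sigma/10$ of it. That vertex belongs to an earlier call of depth $j+2$; let $c_{k+1}$ be its center. Then $d(c_k,c_{k+1})\le1.2\sigma$. So $\varphi(c_{k+1})$ is defined and differs from $\varphi(c_k)$ by at most $1.3\sigma$.

The sequence runs backward in time, so it must leave $I$. Both $\varphi(c_0)$ and $\varphi(c_1)$ lie in $I$, so it leaves between $c_k$ and $c_{k+1}$ for some $k\ge1$. One of these two centers has its $\varphi$-value within $0.65\sigma$ of an end of $I$, and so lies within $0.75\sigma$ of $u$ or $u'$. Its call returned before $c_0$ was marked. This contradicts Lemma 3(a). □

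**Lemma 6** *If the target $y$ of a move of rank $j$ is $j$-flat, then $\mathrm{Ball}(y,1000\rho_j)$ contains a $j$-island.*

**Proof:** Suppose not, so that Lemma 5 applies at $y$. We first prove the following claim.

> (†) Suppose the most recently marked vertex $z$ lies in $\mathrm{Ball}(y,210\rho_j)$ and $\ell=d(z,U\cap S)\le210\rho_j$. Then $\ell\le25\sigma$.

Let $u\in U\cap S$ be at distance $\ell$ from $z$, and suppose $\ell>25\sigma$. By (F2) some $v\in S$ has $\varphi(v)$ within $\tau$ of the midpoint of $\varphi(z)$ and $\varphi(u)$. All three vertices lie in $\mathrm{Ball}(y,500\rho_j)$. The value $\varphi(v)$ is at least $(\ell-3\tau)/2>3\sigma$ from both $\varphi(z)$ and $\varphi(u)$. Also $d(z,v)\le(\ell+5\tau)/2<\ell$, so $v$ is marked. Since $v\ne z$, it was marked before $z$. Just before $z$ was marked, the vertices $z,v,u$ violated Lemma 5. This proves (†).

*Case 1: the move is a step.* Its length equals $d(z,U\cap S)$ and lies in $(25\sigma,\rho_j/4]$. This contradicts (†).

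*Case 2: the move is a jump.* It is made in the loop of some call CLEAR$(x,j-1)$. Every vertex belonging to this call is within $110\rho_j$ of $x$, and hence within $210\rho_j$ of $y$. Consider the *first* jump in this loop. Let $z$ be its starting point and $y^*$ its target. Let $x=c_0,c_1,\dots,c_k$ be the centers of the subcalls of depth $j$ that precede it. We show that both tests in line 5 succeeded, which is a contradiction.

We have $d(z,y^*)\le d(z,x)+d(x,y^*)\le210\rho_j$. So (†) gives $d(z,U)\le25\sigma\le\rho_j/4$, which is the second test.

The first test asks whether $d(x,c_k)\le d(x,y^*)$. This is trivial if $k=0$, so assume $k\ge1$. By Lemma 3(c) we may choose the sign of $\varphi$ so that $\varphi(c_k)>\varphi(x)+0.9\rho_j$.

The centers $c_1,\dots,c_k$ were reached by steps. Consecutive centers are therefore within $1.35\rho_j$ of each other, and their $\varphi$-values differ by at most $1.4\rho_j$. By Lemma 3(a), $\varphi(y^*)$ is more than $0.9\rho_j$ from each of $\varphi(c_0),\dots,\varphi(c_k)$. It follows that $\varphi(y^*)$ lies outside $[\varphi(x),\varphi(c_k)]$.

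If $\varphi(y^*)<\varphi(x)$, then $y^*,x,c_k$ violated Lemma 5 just before $c_k$ was marked. Hence $\varphi(y^*)>\varphi(c_k)+0.9\rho_j$, and (F1) gives
$$d(x,y^*)\ge d(x,c_k)+0.9\rho_j-2\tau>d(x,c_k).$$
So the first test succeeded as well. □

**Proof of Theorem 2:** The seeds are more than $\rho$ apart. If $m\ge2$, a walk around the MST of $S$ in the truncated metric thus has length at least $m\rho$. So $m\rho\le2M_\rho(S)$ for every $m\ge1$.

Let $n_j$ be the number of moves of rank $j$, and $b_j$ the number of them whose target is not $j$-flat. Define the finite sums
$$N=\sum_j\rho_jn_j,\qquad \beta=\sum_j\rho_jb_j,\qquad \Gamma=\sum_{v\in S}g(v).$$

Apply Lemma 2 to $S$ with the metric $\min(d,3A\rho)$. This truncation changes neither the balls of radius $A\rho_j$ nor the distances within them, and its MST weight is at most $3A\,M_\rho(S)$. By (R1) we obtain $\beta=O(M_\rho(S))$.

Lemma 4 bounds the gaps of flat targets, and (R3) bounds the gaps of the other targets. Therefore
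$$\Gamma\le m\rho+6N/A+100\beta.\tag{1}$$

Now fix a $j$-island, and consider the $j$-flat targets of rank $j$ within $1000\rho_j$ of it. The map $\varphi$ of any one of them is defined on all of them. It sends them into an interval of length $2001\rho_j$, more than $0.9\rho_j$ apart, so there are at most $3000$ of them. By Lemma 6, $n_j-b_j$ is at most $3000$ times the number of $j$-islands. A vertex $v$ is a $j$-island only when $\rho_j<10^5g(v)$, and those $\rho_j$ sum to at most $2\cdot10^5g(v)$. Therefore
$$N\le\beta+6\cdot10^8\,\Gamma.\tag{2}$$

Substituting (1) into (2) with $A=10^{10}$ gives $N\le0.36N+O(\beta+m\rho)$. Hence $N=O(M_\rho(S))$. Finally, $W\le210N$ by (R2). □

## 6 Interruptible and piecemeal algorithms

We first cut a session into short pieces, in the manner of the interruption argument of [1]. A *sortie* is a walk of length at most $5\rho$ from the current seed, followed by the same walk in reverse.

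**Lemma 7** *A session of radius $\rho$ that marks $S$ can be carried out in $O(M_\rho(S)/\rho)$ sorties, with at least one per seed. The sorties enter unmarked vertices only to mark them.*

**Proof:** Group the consecutive moves made for each seed, closing a group once its length reaches $\rho$. By (R2) a group has length at most $3.1\rho$. A sortie follows a marked path of length at most $1.1\rho$ from the seed to the start of the next group, performs that group, and retraces its route. A seed with no moves gets an empty sortie. There are at most $W/\rho+m$ sorties, and Theorem 2 applies. □

### 6.1 Always knowing the way home

The next algorithm works outward from $s$ in shells, as the strip algorithm of [2] does.

**Theorem 3** *For every $0<\varepsilon\le1$ there is a deterministic $\varepsilon$-interruptible search of cost $O(\mathrm{OPT}/\varepsilon)$. Moreover:*

*(a) For every $L$, it has visited all vertices within distance $L$ of $s$ after walking $O(\mathrm{OPT}((1+\varepsilon)L)/\varepsilon)$.*

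*(b) It can be executed on a tether of length $(1+\varepsilon)r$, without knowledge of $r$.*

**Proof:** Put $a_p=(1+\varepsilon)^p$ for each integer $p$.

```
SHELLS(ε)
 1  while some vertex is unvisited
 2     y ← an unvisited vertex nearest to s;  D ← d(s,y)
 3     p ← the integer with a_p ≤ D < a_{p+1}
 4     if this value of p is new
 5        then erase all marks and open a session of radius ε·a_p/5
 6     walk a shortest path from s to y
 7     mark y and execute CLEAR(y,0) by sorties
 8     retrace the path to s
```

As in Section 5.2, the learner knows $y$ and a shortest path to it whose other vertices are visited. The value $D$ never decreases, so each $p$ has at most one session. Let $\rho^{(p)}=\varepsilon a_p/5$ be its radius.

A vertex $v$ first visited during an iteration has $d(s,v)\ge D$. By Lemma 3(b), it has from then on a visited path to $s$ of length at most $D+1.1\rho^{(p)}\le(1+\varepsilon)d(s,v)$. So the search is $\varepsilon$-interruptible. The rope in use never exceeds $D+5\rho^{(p)}\le(1+\varepsilon)r$, which proves (b).

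For (a), consider only the iterations with $D\le L$. Let $S_p$ be the set they mark in session $p$, and write $M_p=M_{\rho^{(p)}}(S_p)$. Lines 6 and 8 cost at most $2a_{p+1}\le20\rho^{(p)}/\varepsilon$ per seed. By Lemma 7, session $p$ therefore costs $O(M_p/\varepsilon)$. It remains to show that
$$\sum_pM_p\le5\,\mathrm{OPT}((1+\varepsilon)L).\tag{3}$$

Take an optimal closed walk from $s$ through the vertices within $(1+\varepsilon)L$ of $s$, parametrized by length. It visits every $S_p$. Let $f(t)$ be the distance from $s$ at time $t$, interpolated linearly along edges. Then $f$ is 1-Lipschitz. Let $t_v$ be the time of the first visit to $v$.

Fix $p$ and write $\rho=\rho^{(p)}$. Each $v\in S_p$ satisfies $a_p-1.1\rho\le d(s,v)\le a_{p+1}+1.1\rho$, and in particular $t_v\ge\rho$. Let
$$H_p=\bigcup_{v\in S_p}[t_v-\rho,\,t_v].$$
The measure of $H_p$ is $\rho$ plus the sum of $\min(t_{v'}-t_v,\rho)$ over pairs $v,v'\in S_p$ that are consecutive in time. This is at least $M_p$. For $t\in H_p$,
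$$a_{p-2}\le a_p-2.1\rho\le f(t)\le a_{p+1}+2.1\rho\le a_{p+2}.$$
So each time $t$ lies in at most five of the sets $H_p$, which proves (3). Taking $L=r$ bounds the total cost. □

### 6.2 Piecemeal search

Among off-line piecemeal schedules with budget $B$ that visit every vertex, let $\mathrm{OPT}_B$ be the least total length and $k_B$ the least number of phases. Near the limit of the learner's range we group seeds by their remaining slack. Nagarajan and Ravi [16] used such a grouping for off-line vehicle routing.

**Theorem 4** *Let $B=(2+\alpha)r$ with $\alpha>0$, and put $\lambda=\log_2(2+1/\alpha)$. There is a deterministic piecemeal search, knowing only $B$, whose cost is both $O((1+1/\alpha)\mathrm{OPT})$ and $O(\lambda\,\mathrm{OPT}_B)$. It uses $O(\lambda k_B)$ phases.*

**Proof:** Choose seeds as in SHELLS, but make a separate trip from $s$ for each sortie. We charge each trip $2D+10\rho$. This bounds its length and is known before the trip begins.

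While $D\le B/4$, use the sessions of SHELLS(1). Each charge is at most $4D\le B$, and also at most $30\rho$. By Lemma 7 and (3), these charges total $O(\mathrm{OPT})$. Note that $\mathrm{OPT}\le\mathrm{OPT}_B$.

For $q\ge2$ let $h_q=B/2^{q+1}$. The remaining seeds with $h_q<B/2-D\le2h_q$ form one session, of radius $\rho=h_q/5$. Let $S_q$ be the set it marks. Each of its charges is $2D+2h_q\le B$. Since $B/2-D\ge\alpha r/2$, only sessions with $2^q\le2(2+\alpha)/\alpha$ occur, and there are $O(\lambda)$ of them.

In such a session $\rho\le D\le\mathrm{OPT}$, so $M_\rho(S_q)\le2\,\mathrm{OPT}$. By Lemma 7 its charges total $O(B\cdot\mathrm{OPT}/\rho)=O(2^q\,\mathrm{OPT})$. Summing over $q$ gives the first bound.

For the second bound, every vertex of $S_q$ is at distance at least $B/2-3h_q\ge B/8$ from $s$. Suppose that $k$ phases of a schedule of length $\mathrm{OPT}_B$ visit $S_q$. Each has length at least $B/4$, so $k\le4\,\mathrm{OPT}_B/B$. Each walks at most $6h_q=30\rho$ between its first and last visits to $S_q$, so $M_\rho(S_q)\le31\rho k$. By Lemma 7 the session makes $O(k)$ trips, with total charge $O(\mathrm{OPT}_B)$. Summing over the $O(\lambda)$ sessions gives the second bound.

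Finally, combine consecutive trips into one phase for as long as their charges total at most $B$. Any two consecutive phases are then charged more than $B$ together. Since $\mathrm{OPT}_B\le Bk_B$, there are $O(\lambda k_B)$ phases. □

### 6.3 Unknown refueling stations

Suppose now that some vertices, including $s$, are *stations*. The learner recognizes a station when it visits one, and may walk at most $B$ between visits to stations. The radius of the graph may be far larger than $B$.

**Theorem 5** *Let $B=(2+\alpha)r_0$, where $r_0$ and $0<\alpha\le1$ are known. Suppose that for every vertex $v$ there is a sequence $s=f_0,f_1,\dots,f_k,v$ in which the $f_i$ are stations and consecutive terms are within distance $r_0$. Then a deterministic learner can visit all vertices and return to $s$ at cost $O(B+\mathrm{OPT}/\alpha)$.*

**Proof:** Use a single session of radius $\rho=\alpha r_0/10$, and call SERVE$(s)$.

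```
SERVE(f)
 1  while d(f,U) ≤ r_0
 2     take an unmarked vertex y nearest to f as the next seed
 3     execute CLEAR(y,0), making one trip from f for each sortie
 4     for each station f' belonging to this call of CLEAR
 5        if d(f',U) ≤ r_0
 6           then walk to f';  SERVE(f');  walk back to f
```

A trip in line 3 has length at most $2r_0+10\rho=B$. By Lemma 3(b), each walk in line 6 can follow a marked path of length at most $r_0+1.1\rho\le B$. Every call of SERVE chooses at least one seed, so the number of such walks is at most twice the number of seeds. By Lemma 7 the total cost is $O(B\cdot(\rho+\mathrm{OPT})/\rho)=O(B+\mathrm{OPT}/\alpha)$.

At the end, every marked station $f$ has $d(f,U)>r_0$. Induction along the sequence $f_0,\dots,f_k,v$ shows that every vertex $v$ is marked. □

## 7 Conclusions

For a learner that sees the lengths and far ends of its incident edges, knowing a nearly shortest way home costs only a constant factor on every undirected weighted graph. For accuracy $1+\varepsilon$ that factor is $\Theta(1/\varepsilon)$ in the worst case. Fuel and tether constraints with constant relative slack likewise cost a constant factor. We have not resolved whether the same guarantees can be obtained:

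- with constants small enough for practical use,
- by a learner whose memory is much smaller than the map, or
- when signposts may be wrong, so that the length of an edge is certain only after it has been traversed.
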